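# Misleading Means – When Averaging in Tree Space Fails to Learn the Species Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fréchet mean of gene trees as an estimator of the species tree. Miller, Owen and Provan conjectured that this mean may lose edges of the species tree but never contains a wrong one. We disprove the conjecture under the multispecies coalescent, with infinitely many error-free gene trees. When population sizes can vary between branches, it holds for exactly seven tree shapes and fails for every other binary shape. It also fails when all population sizes are equal: for every $\beta<1$ and all large $n$, the mean on $n$ taxa can contain $\beta n$ wrong edges whose lengths stay bounded away from zero. In the same model, we prove that no wrong edge is longer than $1/3$, and that $O(\log n)$ gene trees recover the species tree if its internal branches have length at least $5/2$.

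## 1 Introduction

Learning a latent tree from random trees that disagree with it is a basic problem of structured estimation. Its main instance is species tree estimation, where each gene has its own genealogy. A natural estimator averages the observed trees. The tree space of Billera, Holmes and Vogtmann (BHV) [4] has nonpositive curvature, so the expected squared distance to a random tree has a unique minimizer, the Fréchet mean [18].

This mean is *sticky*: conflicting observations shrink some of its edges exactly to zero [9, 13]. Miller, Owen and Provan conjectured that such losses are its only errors, that is, "the topology of the species tree is a refinement of the topology of the Fréchet mean of the gene trees" [13, Section 5.3]. Every edge of the mean would then be trustworthy.

**Challenges.** First, the mean has no closed form, and its topology depends on the joint law of all edge lengths. Second, the known anomalies of gene trees do not decide the question. A wrong topology can be the most probable one [7], yet stickiness may erase its wrong edges. Third, gene trees have long and nearly random edges above the root of the species tree, which tend to erase weak biases created lower down.

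**Our goal and approach.** We decide the conjecture under the multispecies coalescent [16], the standard model of gene trees. We attach auxiliary variables to each random tree and obtain a separable upper bound on the objective that is tight at the mean. This bound shows that an edge of the mean *shields* other edges: a gene-tree edge that conflicts with it can no longer force them to zero. We then design species trees in which correct edges shield wrong ones.

**Contribution.** We prove three results.

- (a) With branch-specific population sizes, the conjecture holds for a binary topology if and only if it has at most six taxa and height at most three (Theorem 3.1).
- (b) With equal population sizes, the proportion of wrong edges in the mean can be arbitrarily close to one (Theorem 4.1).
- (c) With equal population sizes, wrong edges are short and sufficiently long species branches are always recovered, with constants independent of the number of taxa (Theorem 4.2).

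The failures in (a) and (b) are stable under small changes of the parameters and occur under a molecular clock. More data do not remove them: almost surely, the wrong edges belong to the sample mean for all large sample sizes.

**Related work and comparison.** Degnan and Rosenberg [7] showed that short species branches favor balanced gene trees, an effect that our caterpillar construction also uses. The closest results for other estimators are in [6]: majority-rule consensus is never misleading, whereas greedy consensus can be. Clades of probability above $1/3$ are always correct [1], concatenated likelihood can be inconsistent [17], and consistent estimators exist [14]. None of these results concerns the Fréchet mean.

For that mean, Barden and Le [3] give optimality conditions, and Anaya et al. [2] give necessary conditions and sufficient conditions for an edge to be present. Lammers, Nye and Huckemann [12] build up its edges iteratively. Our Proposition 2.1 is a test of the same kind, and the idea belongs to [2, 12]. We prove it because we also need bounds on edge lengths. Brown and Owen [5] study the mean empirically, and Jaffe [10] studies stickiness in phylogenetic inference. We know of no earlier proof or counterexample for the conjecture in this model.

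**Content.** Section 2 gives the model and the test. Section 3 classifies the topologies. Section 4 treats equal population sizes. All proofs are in the Supplementary Document.

## 2 Fréchet Means in the Multispecies Coalescent Model

Let $X=[n]:=\{1,\dots,n\}$ be the set of taxa, with $n\ge3$. A *clade* is a set $A\subset X$ with $2\le|A|\le n-1$. Two clades *conflict*, written $A\sim B$, if they intersect and neither contains the other. A rooted topology is a conflict-free family of clades. It is *binary* if it is maximal, in which case it has $n-2$ clades. A *cherry* is a clade of size two. The *height* of a topology is the largest number of edges on a path from the root to a leaf.

**Tree space.** The BHV space $\mathcal T_n$ consists of the nonnegative vectors $x=(x_A)$, indexed by clades, whose support is conflict-free. Its metric $d$ is the Euclidean length of a shortest path inside $\mathcal T_n$. This is a complete CAT(0) space with piecewise linear geodesics [4]. A random tree $T$ with $\mathbb E\|T\|^2<\infty$ therefore has a unique mean [18]:
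$$\mu:=\operatorname*{argmin}_{x\in\mathcal T_n}\ \mathbb E\,d(x,T)^2 .$$
We write $\bar T_A:=\mathbb E T_A$, and $\hat\mu_m$ for the mean of the empirical law of $m$ independent copies of $T$. For a family $\mathcal U$ of clades, $x_{\mathcal U}$ is the restriction of $x$ to $\mathcal U$. Pendant edges only add a Euclidean product factor and do not affect $\operatorname{supp}\mu$, so we omit them.

**Assumption 2.1 (Multispecies coalescent).** The species tree has a binary topology $\sigma$. The branch above each $C\in\sigma$ has a duration $t_C>0$ and a population size $\theta_C>0$. The branch above the root has infinite duration and size $\theta_X>0$.

Each taxon starts as a singleton block. The blocks leaving two sibling branches enter their parent branch. Within the branch above $C$, each pair of blocks merges at rate $1/\theta_C$, as in Kingman's coalescent [11]. The gene-tree edge length $T_A$ is the total time during which $A$ is a block.

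Pendant species branches do not affect $T$. We can therefore always choose them to put all taxa at the same distance from the root.

**Definition 2.1.** A clade is *false* if it is not in $\sigma$. The topology $\sigma$ is *safe* if $\operatorname{supp}\mu\subseteq\sigma$ for all durations and population sizes.

The conjecture in [13] does not fix a sampling model. For finite samples, one discordant gene tree already violates it. We therefore read it as the population statement $\operatorname{supp}\mu\subseteq\sigma$ under Assumption 2.1.

**Shielding.** For a clade $A$ and a family $\mathcal S$, define the *unshielded rivals*
$$\mathcal U(A,\mathcal S):=\{B:\ B\sim A,\ \text{and } B\not\sim C\text{ for all }C\in\mathcal S\}.$$

**Proposition 2.1.** *Let $T$ be any square-integrable random tree with mean $\mu$. Let $A$ be a clade, $\mathcal S\subseteq\operatorname{supp}\mu\setminus\{A\}$, and $\mathcal U:=\mathcal U(A,\mathcal S)$. Then*
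$$\bar T_A-\mathbb E\|T_{\mathcal U}\|\le\mu_A\Big(1+\sum_{C\in\mathcal S}\frac{\bar T_C}{\mu_C}\Big).\tag{1}$$
*If $\mu_A>0$ and $\mathcal S=\operatorname{supp}\mu\setminus\{A\}$, then also*
$$\mu_A\le\bar T_A-\mathbb E\|T_{\mathcal U}\|.\tag{2}$$

**Definition 2.2.** A sequence of distinct clades $A_1,\dots,A_k$ is a *certificate* if, for every $i$,
$$\bar T_{A_i}>\sum_{B\in\mathcal U(A_i,\{A_1,\dots,A_{i-1}\})}\bar T_B.\tag{3}$$

**Corollary 2.1.** *Every clade of a certificate belongs to $\operatorname{supp}\mu$. Almost surely, it also belongs to $\operatorname{supp}\hat\mu_m$ for all large $m$.*

## 3 Safe Topologies and Their Classification

Our first result decides the conjecture for every binary topology.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. Then $\sigma$ is safe if and only if $n\le6$ and its height is at most three. For every other $\sigma$, there is a nonempty open set of parameters on which a false clade belongs to $\operatorname{supp}\mu$ and, almost surely, to $\operatorname{supp}\hat\mu_m$ for all large $m$.*

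**Remark 3.1 (Comparison).** There are seven safe shapes: one with three taxa, and two each with four, five and six taxa. Five of them can mislead both the most probable gene tree [7] and greedy consensus [6]. Stickiness thus gives some protection, but only on very small trees.

**Illustrative example.** The smallest unsafe topology is the caterpillar $((((1,2),3),4),5)$. Give the branches above $[2],[3],[4]$ unit size and small durations $\delta_2\gg\delta_3\gg\delta_4$, with $\delta_4^2\gg\delta_2\delta_3^2$. Let the root population be very small. The expected edge lengths have the following orders.

| Clades | Order of $\bar T_A$ |
|---|---|
| $\{1,2\}$ | $\delta_2^2$ |
| $\{1,3\},\{2,3\}$ | $\delta_3^2$ |
| $\{1,4\},\{2,4\},\{3,4\}$ | $\delta_4^2$ |
| all others | at most $\delta_2\delta_3^2$ |

The correct clade $\{1,2\}$ dominates its rivals and enters the mean. The false clade $\{3,4\}$ is much shorter on average than its rival $\{1,3\}$. However, all its rivals in the second and third rows conflict with $\{1,2\}$. It only has to beat the last row, and so it enters the mean too.

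Repeating this effect makes almost every edge wrong.

**Proposition 3.1.** *Let $n\ge6$ be even and let $\sigma=\{[2],\dots,[n-1]\}$. There are parameters, with unit sizes on all non-root branches, for which $\mu$ is binary and exactly two of its $n-2$ clades are in $\sigma$.*

## 4 Equal Population Sizes and a Recovery Guarantee

**Motivation.** The examples of Section 3 use unequal population sizes. One might hope to rescue the conjecture by excluding them.

**Assumption 4.1 (Equal sizes).** Every population size, including $\theta_X$, equals $1$.

### 4.1 Failure of the conjecture

Above the root, blocks now survive long enough to overwhelm the small margins in the example. We neutralize them by attaching $N$ additional cherries near the root. Each cherry belongs to the mean, although its two taxa sometimes fail to merge below the root. A long-lived block in the root population almost always separates one of these pairs. The expected length of the remaining rivals in that population is only $O(1/N)$.

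**Theorem 4.1.** *For every $\beta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. For each $n\ge n_0$, some species tree on $n$ taxa satisfies Assumptions 2.1 and 4.1 and has at least $\beta n$ false clades $A$ with $\mu_A\ge c$. Almost surely, all these clades belong to $\operatorname{supp}\hat\mu_m$ for all large $m$.*

### 4.2 Recovery analysis

A quantitative version of the conjecture does hold.

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 4.1 hold.*

- *(a) Every false clade $A$ satisfies $\mu_A\le1/3$.*
- *(b) If $C\in\sigma$ and $t_C\ge5/2$, then $\mu_C\ge t_C-2-4e^{-t_C}>1/6$, whatever the other durations are.*
- *(c) There is an absolute constant $c_0$ such that, if $t_C\ge5/2$ for all $C\in\sigma$, $\delta\in(0,1)$ and $m\ge c_0\log(n/\delta)$, then $\operatorname{supp}\hat\mu_m=\sigma$ with probability at least $1-\delta$.*

**Remark 4.1 (Tightness).** The distance from $\mu$ to the set of trees with support in $\sigma$ is the Euclidean norm of its false coordinates. The conjecture says that this distance is zero. By Theorems 4.1 and 4.2(a), its worst-case value is $\Theta(\sqrt n)$ under equal sizes.

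**Remark 4.2 (Scope).** The construction in Theorem 4.1 uses very short branches and many taxa. We do not determine the smallest counterexample with equal sizes, and we do not claim that the constants $1/3$ and $5/2$ are optimal.

---

# Supplementary Document

## A The Analysis of Shielding

We first write the squared distance as a minimum over auxiliary variables. We then use these variables to prove Proposition 2.1.

### A.1 Preparatory lemmas

For $x,y\in\mathcal T_n$ and $\rho\in[0,\infty)^{\operatorname{supp}x}$, define
$$J_{x,y}(\rho):=\sum_{A\in\operatorname{supp}x}\rho_Ax_A^2+\sum_{B\in\operatorname{supp}y}\frac{y_B^2}{\underline\rho_B},\qquad \underline\rho_B:=\min\{\rho_A:A\in\operatorname{supp}x,\ A\sim B\}.$$
Here $\min\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$. The first lemma is a variational form of the geodesic formula of [15].

**Lemma A.1.** *We have $d(x,y)^2=\|x-y\|^2+\min_\rho J_{x,y}(\rho)$. For fixed $x$, a minimizer can be chosen measurably in $y$.*

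*Proof.* The squared distance is the least energy $\int_0^1\|\dot\gamma\|^2$ of a path from $x$ to $y$ in $\mathcal T_n$.

Given $\rho$ with $J_{x,y}(\rho)<\infty$, define a path as follows.

- Shrink each $A\in\operatorname{supp}x\setminus\operatorname{supp}y$ linearly to zero during $[0,1/(1+\rho_A)]$. This costs $(1+\rho_A)x_A^2$.
- Grow each $B\in\operatorname{supp}y\setminus\operatorname{supp}x$ linearly during $[1/(1+\underline\rho_B),1]$. This costs $(1+1/\underline\rho_B)y_B^2$.
- Interpolate the common coordinates linearly on $[0,1]$.

A common clade conflicts with nothing in either support. If $A\sim B$, then $\underline\rho_B\le\rho_A$, so $A$ vanishes before $B$ appears. The path thus lies in $\mathcal T_n$, which proves "$\le$".

Conversely, let $\gamma$ be the constant-speed geodesic. For $A\in\operatorname{supp}x$, let $s_A>0$ be the first zero of $\gamma_A$, with $s_A:=1$ if there is none. Put $\rho_A:=1/s_A-1$. If $s_A<1$, the energy of coordinate $A$ is at least
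$$\frac{x_A^2}{s_A}+\frac{y_A^2}{1-s_A}\ge(x_A-y_A)^2+\rho_Ax_A^2 .$$
The right-hand side is also a lower bound when $s_A=1$. Moreover, $\underline\rho_A=\infty$ for $A\in\operatorname{supp}x$.

For $B\in\operatorname{supp}y\setminus\operatorname{supp}x$, the coordinate $\gamma_B$ vanishes on $[0,1/(1+\underline\rho_B)]$. Its energy is therefore at least $(1+1/\underline\rho_B)y_B^2$. Summing over the coordinates proves "$\ge$" and shows that this $\rho$ is a minimizer.

Geodesics in a CAT(0) space depend continuously on their endpoints. Hence each $s_A$ is lower semicontinuous in $y$, and $\rho$ is measurable. ∎

**Lemma A.2.** *Let $\rho$ minimize $J_{x,y}$.*

- *(a) If $A\in\operatorname{supp}x$, $\mathcal S\subseteq\operatorname{supp}x\setminus\{A\}$ and $\mathcal U=\mathcal U(A,\mathcal S)$, then $\rho_A\le\|y_{\mathcal U}\|/x_A+\sum_{C\in\mathcal S}\rho_C$.*
- *(b) Let $\emptyset\ne\mathcal D\subseteq\operatorname{supp}x$. Let $\mathcal W$ be a family of clades, each of whose conflicts within $\operatorname{supp}x$ are exactly $\mathcal D$. Then $\min_{A\in\mathcal D}\rho_A\ge\|y_{\mathcal W}\|/\|x_{\mathcal D}\|$.*

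*Proof.* (a) Otherwise, $\rho_A$ exceeds $\|y_{\mathcal U}\|/x_A$ and every $\rho_C$ with $C\in\mathcal S$. Decrease $\rho_A$ by a small $h>0$. This leaves $\underline\rho_B$ unchanged for $B\notin\mathcal U$. Thus $J_{x,y}$ changes by at most
$$-hx_A^2+\frac{h\|y_{\mathcal U}\|^2}{\rho_A(\rho_A-h)}<0,$$
a contradiction.

(b) We may assume $y_{\mathcal W}\ne0$. Then $r:=\min_{A\in\mathcal D}\rho_A$ is positive, because $J_{x,y}(\rho)$ is finite. Increase all $\rho_A$ with $A\in\mathcal D$ by $h>0$. The change in $J_{x,y}$ is nonnegative and is at most
$$h\|x_{\mathcal D}\|^2-\frac{h\|y_{\mathcal W}\|^2}{r(r+h)}.$$
Divide by $h$ and let $h\downarrow0$. ∎

### A.2 The proof of Proposition 2.1

Let $\rho$ be the measurable minimizer of $J_{\mu,T}$. Its coordinates are integrable, since $\rho_C\mu_C^2\le d(\mu,T)^2$. For $x$ with the same support as $\mu$, Lemma A.1 gives
$$\mathbb E\,d(x,T)^2\le\mathbb E\big[\|x-T\|^2+J_{x,T}(\rho)\big],$$
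with equality at $x=\mu$. The right-hand side is a separable quadratic in $x$, and $\mu$ minimizes it over this open orthant. Differentiating gives the stationarity identity (see also [2, 3])
$$\bar T_C=\mu_C(1+\mathbb E\rho_C),\qquad C\in\operatorname{supp}\mu.\tag{4}$$
Put $\mathcal D:=\{C\in\operatorname{supp}\mu:C\sim A\}$. We distinguish three cases.

**Case 1: $\mu_A>0$.** By (4) and Lemma A.2(a),
$$\bar T_A\le\mu_A+\mathbb E\|T_{\mathcal U}\|+\mu_A\sum_{C\in\mathcal S}\mathbb E\rho_C .$$
Since $\mathbb E\rho_C\le\bar T_C/\mu_C$, this proves (1). If $\mathcal S=\operatorname{supp}\mu\setminus\{A\}$, apply Lemma A.2(b) to the families $\{A\}$ and $\mathcal U$. It gives $\mu_A\rho_A\ge\|T_{\mathcal U}\|$, and (4) yields (2).

**Case 2: $\mu_A=0$ and $\mathcal D\ne\emptyset$.** The support of $\mu$ is conflict-free, so $\mathcal D\subseteq\mathcal U$. Lemma A.2(b) with $\mathcal W=\{A\}$, together with (4), gives $\bar T_C\ge\mu_C\bar T_A/\|\mu_{\mathcal D}\|$ for $C\in\mathcal D$. Taking norms and using Jensen's inequality,
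$$\bar T_A\le\|\bar T_{\mathcal D}\|\le\mathbb E\|T_{\mathcal U}\|,$$
which is (1).

**Case 3: $\mu_A=0$ and $\mathcal D=\emptyset$.** Adding the edge $A$ with length $s>0$ to $\mu$ gives a tree $x^s\in\mathcal T_n$. Fix $\zeta>0$, put $Y:=\|T_{\mathcal U}\|+\zeta$, and extend $\rho$ by $\rho_A:=Y/s$. With $\underline\rho_B$ computed before the extension, Lemma A.1 gives
$$\frac{d(x^s,T)^2-d(\mu,T)^2}{s}\le s-2T_A+Y+\sum_{B\in\operatorname{supp}T,\ B\sim A}T_B^2\Big(\frac1Y-\frac1{s\underline\rho_B}\Big)_+ .$$
The terms with $B\in\mathcal U$ sum to at most $\|T_{\mathcal U}\|$. Every other term has $\underline\rho_B<\infty$ and vanishes as $s\downarrow0$. The sum is dominated by $\|T\|^2/\zeta$.

The left-hand side has nonnegative expectation. Dominated convergence therefore gives $0\le-2\bar T_A+2\mathbb E\|T_{\mathcal U}\|+\zeta$. Letting $\zeta\downarrow0$ proves (1). ∎

### A.3 The proof of Corollary 2.1

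Since $\|T_{\mathcal U}\|\le\sum_{B\in\mathcal U}T_B$, induction using (1) and (3) gives $\mu_{A_i}>0$ for all $i$. By the strong law of large numbers, the finitely many strict inequalities (3) almost surely hold for the empirical law for all large $m$. The same induction then applies to $\hat\mu_m$. ∎

## B The Analysis of Section 3: Branch-Specific Population Sizes

### B.1 Preparatory lemmas

We use the following result of Fu [8]. In the coalescent with unit pair rate started from $k$ blocks, the expected total length of the edges above exactly $j$ initial blocks is $2/j$, for $1\le j\le k-1$. By exchangeability, the expected time during which a *given* union of $j$ initial blocks is a block equals
$$\ell(k,j):=\frac{2}{j\binom kj}=2\int_0^1z^{j-1}(1-z)^{k-j}\,dz\le1.\tag{5}$$

It is convenient to use degenerate parameters. Put $\tau_C:=t_C/\theta_C$, and parametrize the model by $(t_C,\tau_C)_{C\in\sigma}$ and $\theta_X$.

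**Lemma B.1.** *Each $\bar T_A$ extends continuously to $t_C\in[0,\infty)$, $\tau_C\in[0,\infty]$ and $\theta_X\in[0,\infty)$. Consequently, a sequence satisfying (3) at such a point is a certificate for all nearby positive, finite parameters.*

*Proof.* Let $\Pi_C(s)$ be the partition obtained by running the unit-rate coalescent for time $s$ on the blocks entering branch $C$. Set $\Pi_C(\infty):=\{C\}$. Its law depends only on $s$ and the $\tau$'s. The dependence is continuous on $[0,\infty]$, because it is given by finite sums of products of transition probabilities of absorbing finite chains. We have
$$\bar T_A=\sum_{C\in\sigma}t_C\int_0^1\mathbb P\big(A\in\Pi_C(u\tau_C)\big)\,du+\theta_X\,\mathbb E\Lambda_A .$$
Here $\Lambda_A=\ell(k,j)$ if $A$ is a union of $j$ of the $k$ blocks entering the root, and $\Lambda_A=0$ otherwise. Bounded convergence finishes the proof. ∎

Next we describe the *caterpillar gadget* on $[r]$, for $r\ge4$. Its clades are $[2],\dots,[r]$. The branch above $[j]$ has unit size and duration
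$$\delta_j:=\epsilon^{a_j},\qquad a_j:=1+3^{\,j-r-1}.$$
For $A\subseteq[r]$ with $|A|\ge2$, let $w(A)$ be the expected time during which $A$ is a block within these $r-1$ branches.

**Lemma B.2.** *There is a maximal conflict-free sequence $A_1,\dots,A_{r-1}$ of subsets of $[r]$ of size at least two such that, for all small $\epsilon>0$,*
$$\Gamma:=\min_i\Big[w(A_i)-\sum_{B\subseteq[r],\ B\in\mathcal U(A_i,\{A_1,\dots,A_{i-1}\})}w(B)\Big]>0.\tag{6}$$
*It starts with $A_1=\{1,2\}$ and $A_2=\{3,4\}$. If $r$ is odd, its only members of the form $[j]$ are $[2]$ and $[r]$.*

*Proof.* We first show that, as $\epsilon\downarrow0$ with $r$ fixed,
$$w(A)=\Theta(\epsilon^{\kappa(A)}),\qquad \kappa(A):=a_{\max A}+\sum_{j\in A^-}a_j,\qquad A^-:=A\setminus\{\min A\}.\tag{7}$$
Give each pair $i<j$ an independent unit-rate Poisson clock. It runs from the bottom of branch $[j]$ to the top of branch $[r]$, a period of length at most $r\delta_j$. When it rings, merge the blocks of $i$ and $j$ if both are the least elements of their blocks. This realizes the coalescent.

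If $A$ is ever a block, then for each $j\in A^-$ some clock $(i,j)$ with $i<j$ has rung. These events are independent and have probabilities $O(\delta_j)$. Also, $A$ can be a block for time at most $r\delta_{\max A}$. This gives the upper bound in (7).

For the lower bound, suppose that for each $j\in A^-$ the clock $(\min A,j)$ rings once in the first half of branch $[j]$, and that there are no other rings. This event has probability $\Theta(\prod_{j\in A^-}\delta_j)$. On it, $A$ is a block for time at least $\delta_{\max A}/2$. Hence (7) holds.

The integer part of $\kappa(A)$ is $|A|$, and the ternary digits of its fractional part determine $A^-$. Choose $A_i$ greedily, by minimizing $\kappa$ over the unchosen sets that conflict with no earlier choice. We claim that the minimizer is always unique.

- Suppose that $2i\le r$ and that $\{1,2\},\dots,\{2i-3,2i-2\}$ have been chosen. The available pairs are those within $\{2i-1,\dots,r\}$. A pair has exponent $2a_{\max A}$, so the unique minimizer is $\{2i-1,2i\}$.
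- After these pairs, each available set is a union of at least two parts, where the parts are the chosen pairs and, for odd $r$, the singleton $\{r\}$. For such a set, $\min A=\min A^--1$. Thus $A^-$ determines $A$, and there are no ties.

The process ends with a maximal family, which has $r-1$ members including $[r]$. Every $B$ in the sum in (6) was available at step $i$, so $\kappa(B)>\kappa(A_i)$. Now (6) follows from (7).

If $r$ is odd, the available triples after the pairs are $\{2i-1,2i,r\}$, and $\{1,2,r\}$ is chosen. This set conflicts with $[j]$ for every $3\le j\le r-1$. ∎

### B.2 The proof of Theorem 3.1: Safe topologies

Suppose that $n\le6$ and that $\sigma$ has height at most three. Let $L,R$ be the taxon sets of the two children of the root. Call each cherry of $\sigma$, and each taxon in no cherry, an *atom*. By the height bound, each of $L$ and $R$ consists of at most two atoms.

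Swapping the two taxa of a cherry of $\sigma$ is an isometry that preserves the law of $T$. It therefore fixes $\mu$. A clade containing exactly one of these taxa conflicts with its image. Hence every clade of $\mu$ is a union of atoms.

Assume that $\mu$ has a false clade, and let $A$ be an inclusion-minimal one. A clade that is a union of atoms inside $L$, or inside $R$, belongs to $\sigma$. Thus $A$ meets both $L$ and $R$. Let $P$ be the smallest member of $\operatorname{supp}\mu\cup\{X\}$ that strictly contains $A$. Define
$$Z_1:=A\cap L,\qquad Z_2:=A\cap R,\qquad Z_3:=P\setminus A,$$
and put $B:=Z_1\cup Z_3$ and $B':=Z_2\cup Z_3$. The clades $A,B,B'$ conflict pairwise.

Any other clade of $\mu$ contains $P$, is disjoint from $P$, lies in $Z_3$, or lies strictly inside $A$. In the last case it belongs to $\sigma$ by minimality, so it lies in $Z_1$ or $Z_2$. In no case does it conflict with $B$ or $B'$. At most one of $T_B,T_{B'}$ is positive, so (2) gives
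$$\bar T_A>\bar T_B+\bar T_{B'}.\tag{8}$$

Now condition on the $k\le6$ blocks entering the root. If $A$ is not a union of these blocks, then $T_A=0$. Suppose that it is. Since $L$ and $R$ are always unions of entering blocks, so are $Z_1$, $Z_2$, $L\setminus A$ and $R\setminus A$. Each of the last two sets is empty or a single atom. Therefore $Z_3$, a union of atoms outside $A$, is also a union of entering blocks.

Each of $A,B,B'$ thus consists of between $2$ and $k-1$ entering blocks. By (5), their conditional expected lengths, divided by $\theta_X$, lie in one row of this table.

| $k$ | $\ell(k,2),\dots,\ell(k,k-1)$ |
|---|---|
| 3 | $1/3$ |
| 4 | $1/6,\ 1/6$ |
| 5 | $1/10,\ 1/15,\ 1/10$ |
| 6 | $1/15,\ 1/30,\ 1/30,\ 1/15$ |

In each row, the largest entry is at most twice the smallest. Averaging over the conditioning gives $\bar T_A\le\bar T_B+\bar T_{B'}$, contrary to (8). ∎

### B.3 The proof of Theorem 3.1: Unsafe topologies

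By Lemma B.1 and Corollary 2.1, it suffices to find degenerate parameters and a sequence that satisfies (3) and contains a false clade.

**Case 1: The height is at least four.** There are clades $C_2\subset C_3\subset C_4$ in $\sigma$, each a child of the next. Let $Z_1,Z_2$ be the children of $C_2$, and put $Z_3:=C_3\setminus C_2$ and $Z_4:=C_4\setminus C_3$.

Set $t_{C_j}=\tau_{C_j}=\delta_j$, as in the gadget with $r=4$. Set all other durations and $\theta_X$ to zero. Set $\tau_{Z_i}=\infty$ whenever $|Z_i|\ge2$, and choose the remaining $\tau$'s arbitrarily.

Each $Z_i$ then enters the gadget as one block. Only unions of the $Z_i$ can have positive expected length, and a single $Z_i$ conflicts with no such union. For $|I|\ge2$, the union indexed by $I$ has expected length $w(I)$. By Lemma B.2, the sequence $Z_1\cup Z_2,\ Z_3\cup Z_4$ satisfies (3). Its second clade conflicts with $C_3$ and is false.

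**Case 2: The height is at most three and $n\ge7$.** Each child of the root has at most four taxa. Hence one child $R$ has four taxa, and the other child $L$ has three or four. The children of $L$ are a cherry $Q$ and a set $Z$ that is a singleton or a cherry.

Set $\theta_X=1$ and $\tau_Q=\tau_R=\epsilon$. If $Z$ is a cherry, set $\tau_Z=\infty$. Set all other $\tau$'s to zero, and all durations except $t_Q,t_R$ to zero. As $\epsilon\downarrow0$, with probability tending to one, seven blocks enter the root: one from $Z$, two from $Q$ and four from $R$. By (5),
$$\bar T_{Q\cup R}\to\ell(7,6)=\tfrac5{105},\qquad \bar T_{Z\cup Q}\to\ell(7,3)=\tfrac2{105},\qquad \bar T_{Z\cup R}\to\ell(7,5)=\tfrac2{105}.$$
These three expectations do not depend on $t_Q$ or $t_R$. Fix $\epsilon>0$ so that the first exceeds the sum of the other two.

A clade that conflicts with $Q$ or $R$ gains length only in the root population. Its expected length is therefore independent of $t_Q,t_R$. On the other hand, $\bar T_Q$ and $\bar T_R$ tend to infinity with $t_Q$ and $t_R$. For large durations, the sequence $Q,R$ thus satisfies (3).

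Finally, consider a member of $\mathcal U(Q\cup R,\{Q,R\})$ with positive expected length. It meets $Z$, so it contains $Z$. It then contains or avoids each of $Q$ and $R$, and must be $Z\cup Q$ or $Z\cup R$. Hence $Q,\ R,\ Q\cup R$ satisfies (3). Its last clade conflicts with $L$ and is false. ∎

### B.4 The proof of Proposition 3.1

Use the gadget with $r=n-1$, which is odd. At $\theta_X=0$, we have $\bar T_A=w(A)$ for $A\subseteq[r]$ and $\bar T_A=0$ otherwise. By Lemmas B.1 and B.2, the sequence $A_1,\dots,A_{n-2}$ is a certificate for all small $\theta_X>0$. It is a maximal conflict-free family, so it equals $\operatorname{supp}\mu$. Its only members in $\sigma$ are $[2]$ and $[n-1]$. ∎

## C The Analysis of Section 4: Equal Population Sizes

We prove the recovery guarantee first, because the counterexample uses it.

### C.1 The proof of Theorem 4.2

(a) Since $\sigma$ is binary, a false clade $A$ conflicts with some $C\in\sigma$. Choose $a\in A\cap C$, $b\in A\setminus C$ and $c\in C\setminus A$. Whenever $A$ is a block, $a$ and $b$ are together and apart from $c$.

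The first population that contains both $a$ and $b$ also contains $c$. If $a$ and $c$ have merged earlier, then $T_A=0$. Otherwise, their three blocks are distinct and follow a unit-rate coalescent from then on. Thus $\bar T_A\le\ell(3,2)=1/3$. By (4), $\mu_A\le\bar T_A$.

(b) Put $t:=t_C$. Let $K_s$ be the number of blocks that meet $C$ at time $s$ after the bottom of its branch. Since all sizes equal one, $K_s$ jumps from $k$ to $k-1$ at rate $\binom k2$ for all $s\ge0$. Its hitting time $H$ of $1$ satisfies $\mathbb EH\le\sum_{k\ge2}\binom k2^{-1}=2$.

We have $T_C\ge(t-H)_+$. Blocks that conflict with $C$ exist only at times $t\le s<H$, and there are at most $K_s$ of them. Their total length is thus at most $(H-t)_++\int_t^\infty(K_s-1)\,ds$. Therefore
$$Y_C:=T_C-\sum_{B\sim C}T_B\ \ge\ t-H-\int_t^\infty(K_s-1)\,ds.\tag{9}$$

Let $u(s):=\mathbb EK_s-1$, so that $u'=-\mathbb E\binom{K_s}2$. Jensen's inequality gives $u'\le-u(u+1)/2$. Hence $1+1/u(s)\ge e^{s/2}$, and $u(2\log2)\le1$. Also $u'\le-u$, because $\binom k2\ge k-1$. It follows that $u(s)\le4e^{-s}$ for $s\ge2\log2$. By (1) with $\mathcal S=\emptyset$ and (9),
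$$\mu_C\ge\mathbb EY_C\ge t-2-4e^{-t}\ge\tfrac12-4e^{-5/2}>\tfrac16.\tag{10}$$

(c) Put $I:=\int_{5/2}^\infty(K_s-1)\,ds$. Then $Y_C\ge5/2-H-I$, and the right-hand side has mean greater than $1/6$. We show that $H+I$ is sub-exponential with absolute constants.

Let $\xi_k$ be independent exponential variables of rates $\binom k2$. For $j\ge2$, the number $\lambda:=(j-1)/2$ is at most $\frac12\binom j2$. Since $(1-z)^{-1}\le e^{2z}$ on $[0,1/2]$,
$$\mathbb E\exp\Big(\lambda\sum_{k\ge j}\xi_k\Big)\le\exp\Big(\frac{4\lambda}{j-1}\Big)=e^2 .$$
Markov's inequality gives $\mathbb P(K_s\ge j)\le e^{2-(j-1)s/2}$. The case $j=2$ is an exponential tail bound for $H$.

Given $K_{5/2}=k$, the variable $I$ is a sum of $k-1$ independent exponentials of rates at least one. Therefore $\mathbb Ee^{I/2}\le\mathbb E\,2^{K_{5/2}-1}$. This is bounded by an absolute constant, since $2<e^{5/4}$.

By Bernstein's inequality, the average of $m$ copies of $Y_C$ is positive with probability at least $1-e^{-c'm}$, where $c'>0$ is absolute. On that event, (1) applied to the empirical law gives $C\in\operatorname{supp}\hat\mu_m$. A union bound over the $n-2$ clades of $\sigma$ finishes the proof, because $\sigma$ is maximal. ∎

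### C.2 The proof of Theorem 4.1

**(a) Construction.** Fix an odd $r\ge5$ with $1-3/r>\beta$. Fix $\epsilon\le1/r$ such that (6) holds, and choose an integer $N\ge8e^3r^2/\Gamma$. These choices do not depend on $n$. For large $n$, divide the taxa into

- $N$ cherries $Q_1,\dots,Q_N$, each with a branch of duration $3$;
- $M:=\lfloor(n-2N)/r\rfloor$ copies of the caterpillar gadget;
- fewer than $r$ remaining single taxa.

Join these pieces by any binary tree, and call its internal branches the *backbone*. For now, set $t_C=\tau_C=0$ on the backbone. The blocks leaving the pieces then enter the root population directly.

**(b) Shielding in the root population.** Let $a,b$ be distinct taxa of a gadget. Let $V_{ab}$ be the total length, within the root population, of the blocks that contain $a$, omit $b$, and contain both or neither of the taxa of each $Q_h$. We claim that
$$\mathbb EV_{ab}\le\frac{2e^3}{N}.\tag{11}$$

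Condition on the blocks entering the root, and let $G$ count the cherries $Q_h$ that enter as two blocks. If $a$ and $b$ have already merged, then $V_{ab}=0$. Otherwise, sum the integral in (5) over all admissible unions of entering blocks. The sum factors:

- the block of $a$ contributes $z$, which cancels the factor $z^{-1}$;
- the block of $b$ contributes $1-z$;
- each of the $G$ unmerged cherries contributes $z^2+(1-z)^2$;
- every other block contributes $z+(1-z)=1$.

The variable $G$ is binomial with parameters $N$ and $q:=e^{-3}$. Using the symmetry $z\leftrightarrow1-z$, we obtain
$$\begin{aligned}\mathbb EV_{ab}&\le2\int_0^1(1-z)\big(1-2qz(1-z)\big)^N dz\\&=2\int_0^{1/2}\big(1-2qz(1-z)\big)^Ndz\le2\int_0^{1/2}e^{-qNz}\,dz\le\frac2{qN}.\end{aligned}$$
This proves (11), uniformly in $M$.

**(c) Certificates.** Fix a gadget and its sequence $A_1,\dots,A_{r-1}$ from Lemma B.2. Put
$$\mathcal S_i:=\{Q_1,\dots,Q_N,A_1,\dots,A_{i-1}\},\qquad\mathcal U_i:=\mathcal U(A_i,\mathcal S_i).$$
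A clade $B\in\mathcal U_i$ meets the gadget. It can therefore gain length below the root only if it lies inside the gadget, and this contribution is $w(B)$.

Moreover, $B$ contains some $a\in A_i$ and omits some $b\in A_i$. Since it conflicts with no $Q_h$, it contains both or neither of the taxa of each $Q_h$. Its length in the root population is thus counted in $V_{ab}$. Combining $\bar T_{A_i}\ge w(A_i)$ with (6) and (11),
$$\bar T_{A_i}-\sum_{B\in\mathcal U_i}\bar T_B\ \ge\ \Gamma-\frac{2e^3r^2}{N}\ \ge\ \frac{3\Gamma}4.\tag{12}$$
By (5) and $\sum_j\delta_j\le1$, every $Q_h$ and every $A_i$ has expected length at most $4$.

Now give all backbone branches unit size and a common small positive duration. By Lemma B.1, we can keep every left-hand side of (12) at least $\Gamma/2$ and all these expected lengths at most $5$, in all gadgets at once. The resulting species tree satisfies Assumptions 2.1 and 4.1.

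By (10), $\mu_{Q_h}\ge\mathbb EY_{Q_h}\ge1-4e^{-3}>1/2$. In particular, $\bar T_{Q_h}$ exceeds the total expected length of all its rivals. Hence $Q_1,\dots,Q_N,A_1,\dots,A_{r-1}$ is a certificate for each gadget.

**(d) Lengths and counting.** Induction using (1) gives $\mu_{A_i}\ge c_i$, where
$$c_i:=\frac{\Gamma/2}{1+10N+5\sum_{j<i}c_j^{-1}}.$$
The constant $c:=\min_ic_i>0$ does not depend on $n$. By Lemma B.2, each gadget contributes $r-3$ false clades. Since $M(r-3)/n\to1-3/r>\beta$, there are at least $\beta n$ of them for all large $n$. Corollary 2.1 gives the statement about $\hat\mu_m$. ∎
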